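# The Exact Horizon Dependence of Actor-Critic Algorithms in the Policy Iteration Regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** When actor-critic is analyzed as approximate policy iteration, the critic enters the bound through its sup-norm error. We ask whether equally accurate critics are equally good for the actor, and show that they are not. Let $H=1/(1-\gamma)$, and let a nearly greedy actor call tabular TD-learning on fresh samples. Three versions of TD-learning, all minimax optimal for policy evaluation up to logarithmic factors, need different numbers of samples per state-action pair to find an $\epsilon$-optimal policy. The last iterate needs $\tilde\Theta(H^8\epsilon^{-2})$ with a constant stepsize and $\tilde\Theta(H^7\epsilon^{-2})$ with the best stepsize schedule, while the averaged iterate needs $\tilde\Theta(H^6\epsilon^{-2})$. The lower bounds come from a construction in which independent zero-mean noise attains, up to a logarithm, the $H^2$ error amplification known for adversarial errors. The same construction separates two off-policy critics of Chen and Maguluri. The bias parameter of $\lambda$-averaged $Q$-trace is amplified by $\mathcal O(H^2)$, and that of two-sided $Q$-trace by $\Theta(H^3)$.

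## 1. Introduction

An actor-critic algorithm alternates between estimating the value of a policy and improving that policy. Chen and Maguluri (2022) observed that with large stepsizes, natural policy gradient, the Boltzmann softmax update and the $\epsilon$-greedy update are all forms of approximate policy iteration (API). This gives a modular analysis, in which one bounds the sup-norm error of the critic and multiplies it by $H^2$.

Their critic restarts from zero on fresh data in every iteration and returns the last iterate of constant-stepsize TD-learning. The resulting sample complexity contains the factor $H^7$ times a bootstrapping length of order at least $H$. The bias of their generalized importance sampling factors enters with the factor $H^4$.

Such an analysis cannot distinguish two critics with the same sup-norm error. We ask whether the actor can. To isolate the horizon from mixing times and approximation errors, we work with tabular MDPs and synchronous sampling. Our contributions are as follows.

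*Three Tight Sample Complexities.* Each critic below has the optimal sup-norm error $\tilde{\mathcal O}(\sqrt{H^3/K})$ after $K$ steps. We determine the sample complexity of each resulting actor-critic algorithm.

| Output of TD-learning | Samples per pair | The lower bound also covers |
|---|---|---|
| Last iterate, constant stepsize | $\tilde\Theta(H^8\epsilon^{-2})$ | polynomially decaying stepsizes; Monte Carlo rollouts with a greedy actor |
| Last iterate, step decay | $\tilde\Theta(H^7\epsilon^{-2})$ | every stepsize schedule |
| Tail average | $\tilde\Theta(H^6\epsilon^{-2})$ | every schedule with every weighted average |

*Error Amplification Without an Adversary.* We show that i.i.d. errors $\pm\mu$ can keep API at expected distance $\Omega(\mu H^2/\log H)$ from optimality in every iteration after the first $H/16$.

*A Separation Between the Two $Q$-Trace Algorithms.* For a given cap on the importance sampling factors, two-sided $Q$-trace distorts the target policy as little as possible. Nevertheless, on the same MDP and with the same cap, its final loss can exceed that of $\lambda$-averaged $Q$-trace by a factor of order $H$.

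### 1.1 Related Literature

**Approximate Policy Iteration.** The $H^2$ bound and an example attaining it appear in Bertsekas and Tsitsiklis (1996, Section 6.2); see also Lesner and Scherrer (2015). These examples use errors coordinated across states and iterations. We borrow their chain with costly self-loops and remove the need for coordination. Bounding the loss of API by Bellman residuals goes back to Munos (2003), and Lemma 1 is a variant of that argument. Azar et al. (2012) and Vieillard et al. (2020) design algorithms that average out independent errors. Theorem 1 shows that API can be almost as sensitive to such errors as to adversarial ones.

**Policy Mirror Descent.** With large stepsizes and rollouts, Xiao (2022) and Johnson et al. (2023) obtain the horizon exponent $8$. Protopapas and Barakat (2024) and Liu et al. (2025) reach $7$, using lookahead and one-step evaluation respectively. We reach $6$, and we know of no earlier matching sample lower bounds for this family. Johnson et al. (2023) prove a lower bound on the number of iterations, and Step Two of Section 5.4 uses a similar chain. Related recent work includes single-loop actor-critic (Hamza and Chen, 2026) and tail-averaged critics for average reward (Arda and Eryilmaz, 2026).

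Our lower bounds are specific to API with fresh samples. The minimax exponent is $3$, attained by solving a single empirical MDP (Azar et al., 2013; Agarwal et al., 2020). Actors with moderate stepsizes, which retain information from earlier iterations, can also do better (Lan, 2023; Barua and Khodadadian, 2026).

**TD-Learning.** The minimax sup-norm error of policy evaluation is of order $\sqrt{H^3/K}$ (Pananjady and Wainwright, 2021). Li et al. (2024) show that the last iterate of TD-learning attains it up to logarithms, and that the exact exponent of $Q$-learning is $4$. Iterate averaging (Polyak and Juditsky, 1992) and step decay (Ge et al., 2019) are standard devices. Here they help by reducing the Bellman residual.

### 1.2 Background on Reinforcement Learning

Consider a finite MDP with state-action pairs $\mathcal X$, transition matrix $P$, deterministic rewards $r\in[-1,1]^{\mathcal X}$ and $H=1/(1-\gamma)\ge2$. Action sets may depend on the state. Passing to the rewards $(r+1)/2\in[0,1]$ changes only constants.

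We view a policy as the matrix $(\pi Q)(s)=\sum_a\pi(a|s)Q(s,a)$, so that $V^\pi=\pi Q^\pi$. Define
$$P^\pi=P\pi,\qquad \mathcal H_\pi Q=r+\gamma P^\pi Q,\qquad A_\pi=I-\gamma P^\pi,\qquad G_\pi=A_\pi^{-1}.$$
The matrix $G_\pi$ is nonnegative with row sums $H$. All norms are sup-norms unless indicated. Inequalities, squares and absolute values of vectors are entrywise. The letters $c,C,C_0,H_0$ denote positive absolute constants, which we do not optimize.

## 2. The Actor for Policy Improvement

### 2.1 Policy Update Rules

**Algorithm 1 (actor-critic).** Start from the uniform policy $\pi_0$. For $t=0,\dots,T-1$, obtain an estimate $Q_t$ of $Q^{\pi_t}$ from the critic, and let the actor choose $\pi_{t+1}$. Output $\pi_T$.

The actor may use the entire past. We call it *$\eta$-greedy* if
$$(\pi_{t+1}Q_t)(s)\ge\max_aQ_t(s,a)-\eta\qquad\text{for all }s,t,$$
and *greedy* if $\eta=0$. The three update rules of Chen and Maguluri (2022) are of this type. Their constant stepsize condition makes $\eta$ arbitrarily small, at no cost in samples, and their increasing stepsizes give slack $\gamma^{2t-1}$ in iteration $t$.

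### 2.2 Finite-Time Analysis

Let $\zeta_t=\|V^*-V^{\pi_t}\|$, which dominates $\|Q^*-Q^{\pi_t}\|$. Let
$$b_t=Q_t-\mathcal H_{\pi_t}Q_t=A_{\pi_t}(Q_t-Q^{\pi_t})$$
be the Bellman residual of the critic.

**Lemma 1.** *For an $\eta$-greedy actor, $\zeta_{t+1}\le\gamma\zeta_t+\|G_{\pi_t}b_t\|+\|G_{\pi_{t+1}}b_t\|+H\eta$.*

The term $\|G_{\pi_t}b_t\|$ is exactly the sup-norm error of the critic. The term $\|G_{\pi_{t+1}}b_t\|$ accumulates the same residual along the *next* policy, and it can be of order $H$ times larger. Our first theorem shows that this happens even for the simplest random errors.

**Theorem 1.** *For $H\ge H_0$ and $0<\mu\le H^{-2}$, there is a deterministic MDP with at most $H$ states and at most three actions per state with the following property. Suppose the actor is greedy and $Q_t=Q^{\pi_t}+\mu R_t$, where the entries of $R_0,R_1,\dots$ are independent uniform signs. Then for every $T\ge H/16$,*
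$$\mathbb E\|Q^*-Q^{\pi_T}\|\ge\frac{c\,\mu H^2}{\log H}.$$

## 3. The Critic for Policy Evaluation

### 3.1 Algorithm Design

**Algorithm 2 (TD critic).** The inputs are a policy $\pi$, deterministic stepsizes $\alpha_0,\dots,\alpha_{K-1}\in[0,1]$, and deterministic weights $\omega_0,\dots,\omega_K\ge0$ that sum to one. Set $q_0=0$. For each $k<K$ and $x\in\mathcal X$, draw a fresh state $S_k(x)\sim P(\cdot|x)$ and set
$$q_{k+1}(x)=(1-\alpha_k)q_k(x)+\alpha_k\big[r(x)+\gamma(\pi q_k)(S_k(x))\big].$$
Output $\sum_k\omega_kq_k$.

With this critic, Algorithm 1 uses $TK$ samples per pair. We call the critic *admissible* if
$$B:=\sum_k\omega_k\prod_{j<k}(1-\alpha_j/H)\le1/H.$$
This says only that its error is at most one on the one-state MDP with unit reward.

We single out three admissible critics. Let $K=3n$ and $\alpha=H\log(K)/n$.

- **Constant:** use $\alpha_k\equiv\alpha$ and output $q_K$.
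- **Step decay:** use $\alpha$ for $2n$ steps. Then run $J=\lceil\log_2(\alpha n)\rceil$ phases of $\lfloor n/J\rfloor$ steps, with stepsize $2^{-j}\alpha$ in phase $j$. Any remaining steps have stepsize zero. Output $q_K$.
- **Averaged:** use $\alpha_k\equiv\alpha$ and output $\frac1n\sum_{k=2n}^{3n-1}q_k$.

### 3.2 Finite-Sample Analysis

Let $\Lambda=\log(|\mathcal X|K)$ and $\sigma_\pi^2(x)=\gamma^2\operatorname{Var}_{s\sim P(\cdot|x)}V^\pi(s)$.

**Theorem 2.** *Let $K\ge C_0H^4\Lambda^2$, let $Q$ be the output of one of the three critics, and let $b=Q-\mathcal H_\pi Q$. With probability at least $1-1/K$, we have $\|Q-Q^\pi\|\le C\Lambda\sqrt{H^3/K}$ and*
$$|b|\le\frac{C}{\sqrt K}\times\begin{cases}\Lambda H^{3/2}&\text{(constant)},\\ \Lambda^2H&\text{(step decay)},\\ \Lambda(\sigma_\pi+H^{1/2})&\text{(averaged)}.\end{cases}$$

Along a trajectory of $\pi$, the discounted average of $\sigma_\pi$ is $\mathcal O(H^{1/2})$. Each line therefore improves on the previous one by a factor $H^{1/2}$, while the accuracy bound stays the same.

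## 4. The Performance of the Combined Algorithm

### 4.1 Sample Complexity

**Theorem 3.** *Let $p=8,7,6$ for the constant, step-decay and averaged critic, respectively. If $K\ge C_0H^4\Lambda^2$ and the actor is $\eta$-greedy, then from any initial policy,*
$$\mathbb E\|Q^*-Q^{\pi_T}\|\le\underbrace{2He^{-T/(2H)}}_{\text{initialization}}+\underbrace{C\Lambda^2\sqrt{H^{p-1}/K}}_{\text{critic}}+\underbrace{4H^2\eta}_{\text{actor}}.$$

For the converse, call a stepsize sequence *regular* if $\alpha_k$ is nonincreasing and $(k+1)\alpha_k$ is nondecreasing. This covers $a/(k+h)^\nu$ for $h\ge1$ and $\nu\in[0,1]$, and hence both schedules used by Chen and Maguluri.

We also consider the *rollout critic*. For each pair it averages the discounted returns of $K/L$ independent trajectories of length $L$. It is admissible if $\gamma^L\le1/H$.

**Theorem 4.** *Let $H\ge H_0$ and $0<\epsilon\le1/256$. Use either an admissible TD critic with an $(\epsilon^2/H^8)$-greedy actor, or an admissible rollout critic with a greedy actor. Suppose that $\mathbb E\|Q^*-Q^{\pi_T}\|\le\epsilon$ on every MDP with at most $H$ states and at most three actions per state. Then $T\ge H/16$, and:*

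1. *for every TD critic, $K\ge cH^5/(\epsilon\log H)^2$;*
2. *if the TD critic outputs $q_K$, then $K\ge cH^6/(\epsilon\log H)^2$;*
3. *if it outputs $q_K$ and has regular stepsizes, then $K(1+\log K)\ge cH^7/(\epsilon\log H)^2$;*
4. *for the rollout critic, $K\ge cH^7/(\epsilon\log H)^2$.*

The bounds on $K$ use only the last $H/16$ iterations, whatever policy those start from. They therefore also hold for the increasing stepsizes of Chen and Maguluri once $T\ge CH\log(H/\epsilon)$. Part 4 shows that the exponent $8$ of Johnson et al. (2023) is tight for rollout policy iteration, which belongs to the family they analyze.

Theorems 3 and 4 together give our main result.

**Corollary 1.** *In the setting of Theorem 4, the optimal number $TK$ of samples per pair is:*

- *$\tilde\Theta(H^8\epsilon^{-2})$ over last-iterate TD critics with regular stepsizes;*
- *$\tilde\Theta(H^7\epsilon^{-2})$ over all last-iterate TD critics;*
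- *$\tilde\Theta(H^6\epsilon^{-2})$ over all TD critics.*

The constant and averaged critics compute the same iterates. Returning their average instead of the last one saves a factor $H^2$.

### 4.2 The Bias of the Two $Q$-Trace Algorithms

Let $\pi_b$ be a behavior policy with full support. In the tabular case, both off-policy critics of Chen and Maguluri converge to $Q^{\Gamma\pi}$, where
$$\Gamma\pi(a|s)=\begin{cases}\lambda(s)\pi(a|s)+(1-\lambda(s))\pi_b(a|s)&(\lambda\text{-averaged}),\\ \min\{\bar\rho\,\pi_b(a|s),\ \max\{\underline\rho(s)\pi_b(a|s),\ \pi(a|s)\}\}&(\text{two-sided}).\end{cases}$$
Here $\lambda(s)\in[0,1]$ and the cap $\bar\rho\ge1$ are fixed, and $\underline\rho(s)\in[0,1]$ is chosen to make $\Gamma\pi$ a policy. Define the bias parameter
$$\mathcal E=\sup_\pi\max_s\|\Gamma\pi(\cdot|s)-\pi(\cdot|s)\|_1.$$
For the two-sided rule, the distance inside the supremum equals $2\sum_a(\pi(a|s)-\bar\rho\,\pi_b(a|s))_+$. No policy bounded by $\bar\rho\,\pi_b$ is closer to $\pi$.

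**Theorem 5.** *Let $Q_t=Q^{\Gamma\pi_t}$, and let the actor choose deterministic greedy policies.*

1. *For $\lambda$-averaged $Q$-trace, $\|Q^*-Q^{\pi_T}\|\le2H\gamma^T+2H^2\mathcal E$.*
2. *For two-sided $Q$-trace, $\|Q^*-Q^{\pi_T}\|\le2H\gamma^T+2H^3\mathcal E$.*
3. *For $H\ge H_0$ and $0<\chi\le H^{-3}$, there are an MDP and a behavior policy for which two-sided $Q$-trace with $\bar\rho=3$ has $\mathcal E=2\chi$ and $\|Q^*-Q^{\pi_T}\|\ge cH^3\chi$ for all $T\ge H/16$. On the same instance, some $\lambda$-averaged $Q$-trace has all its importance sampling factors bounded by $3$ and has $\mathcal E\le3\chi$.*

For comparison, the sup-norm analysis gives a bound of order $H^4\mathcal E$, with the supremum in $\mathcal E$ taken over the iterates.

### 4.3 Proof Sketch of the Lower Bounds

We use a chain along which moving is free and leaving is costly. If some state is currently leaving the chain, then a state behind it sees a low value for moving on. Critic error can push that state into a self-loop, where a small mistake is paid $H$ times.

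With random errors this happens only occasionally, and the next iteration may repair it. We therefore place $\mathcal O(\log H)$ relay states behind each self-loop. Policy iteration passes the mistake from one relay to the next, so with high probability some relay is always leaving. This turns an occasional loss into a permanent one, on which the next self-loop builds. About $H/\log H$ such stages fit within the horizon.

## 5. Proof of the Main Results

We use the following elementary facts, proved in the appendix together with Lemma 1. A *Rademacher sum* is a linear combination of independent uniform signs with deterministic coefficients.

**Lemma 2.**

1. *$G_\pi\sigma_\pi^2\le2H^2$, $\ G_\pi\sigma_\pi\le\sqrt2H^{3/2}$, and $\sigma_\pi\le\sigma_{\pi'}+\|V^\pi-V^{\pi'}\|$.*
2. *$\|A_\pi(I-aA_\pi)^k\|\le C/\sqrt{ka}$ for $0<a\le1/2$ and $k\ge1$.*
3. *If $\max_s\|\pi(\cdot|s)-\pi'(\cdot|s)\|_1\le d$, then $\|Q^\pi-Q^{\pi'}\|\le H^2d$. The same bound holds for the outputs of a TD critic run on $\pi$ and $\pi'$ with the same samples.*
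4. *A Rademacher sum $Z$ satisfies $\mathbb P(Z\ge\operatorname{sd}(Z)/2)\ge3/32$ and $\mathbb P(Z<-3\operatorname{sd}(Z))\le1/32$.*

For a TD critic, write $A=A_\pi$ and $e_k=q_k-Q^\pi$, and let
$$\xi_k(x)=\gamma(\pi q_k)(S_k(x))-\gamma(P^\pi q_k)(x).$$
Since $\|q_k\|\le H$, the $\xi_k$ are martingale differences bounded by $2H$. The update reads $e_{k+1}=(I-\alpha_kA)e_k+\alpha_k\xi_k$. Hence for $i\le k$,
$$e_k=\Pi_{i,k}e_i+W_{i,k},\qquad\Pi_{i,k}=\prod_{j=i}^{k-1}(I-\alpha_jA),\qquad W_{i,k}=\sum_{j=i}^{k-1}\alpha_j\Pi_{j+1,k}\xi_j.\tag{1}$$
The matrices $\Pi_{i,k}$ are nonnegative, commute with $A$, and have row sums $\prod_{j=i}^{k-1}(1-\alpha_j/H)$. Telescoping gives
$$\sum_{j=i}^{k-1}\alpha_j\Pi_{j+1,k}=G_\pi(I-\Pi_{i,k})\le G_\pi.\tag{2}$$

### 5.1 Proof of Theorems 2 and 3

We use Freedman's inequality (Freedman, 1975). If a martingale started at zero has increments bounded by $R$, then with probability at least $1-2e^{-y}$, either its predictable variation exceeds $v$ or its final absolute value is at most $\sqrt{2vy}+2Ry/3$.

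Below we apply this inequality or Azuma's to $\mathcal O(|\mathcal X|K^2)$ martingales, with $y=5\Lambda$. All the bounds then hold together with probability at least $1-1/K$. For large $C_0$ we have $\alpha\Lambda\le1/2$. The stepsizes of all three critics are nonincreasing, and $(1-\alpha/H)^n\le1/K$.

**Step One: accuracy.** By (2), the squared bounds on the increments of any coordinate of $W_{0,k}$ sum to at most $4H^3\alpha$. Azuma's inequality gives
$$\|e_k\|\le H/K+C\sqrt{H^3\alpha\Lambda}\le1\qquad(k\ge n).$$
On this event, the conditional variance of $\xi_j$ is at most $2\sigma_\pi^2+2$ for $j\ge n$. Let $i\ge n$. By Jensen's inequality, (2) and Lemma 2(1), the coordinates of $W_{i,k}$ have predictable variation at most $\alpha_iG_\pi(2\sigma_\pi^2+2)\le6\alpha_iH^2$. Their increments are at most $2\alpha_iH$, so
$$\|W_{i,k}\|\le CH\sqrt{\alpha_i\Lambda}\qquad(n\le i<k\le K).\tag{3}$$
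Taking $i=n$ in (1), we obtain
$$\|e_k\|\le CH\sqrt{\alpha\Lambda}\le C\Lambda\sqrt{H^3/K}\qquad(k\ge2n).\tag{4}$$
This proves the accuracy bound for all three critics.

**Step Two: residuals.** For the constant critic, $\|b\|=\|Ae_K\|\le2\|e_K\|$.

For step decay, put $n'=\lfloor n/J\rfloor$ and $k_j=2n+jn'$. Let $U_0=e_{2n}$, and let $U_j=W_{k_{j-1},k_j}$ for $1\le j\le J$. By (1), (3) and (4),
$$b=\sum_{j=0}^JA\Pi_{k_j,k_J}U_j,\qquad\|U_j\|\le CH\sqrt{2^{-j}\alpha\Lambda}.$$
For $j<J$, Lemma 2(2) applied to phase $j+1$ gives $\|A\Pi_{k_j,k_J}\|\le C/\sqrt{n'2^{-j}\alpha}$. For $j=J$, we have $2^{-J}\alpha\le1/n$. Every term is therefore at most $CH\sqrt{\Lambda/n'}$. Since $J\le C\Lambda$, this gives $\|b\|\le CH\Lambda^2/\sqrt K$.

For the averaged critic, summing the recursion for $e_k$ gives
$$b=\frac{e_{2n}-e_{3n}}{\alpha n}+\frac1n\sum_{k=2n}^{3n-1}\xi_k.$$
The first term is at most $C\Lambda\sqrt{H/K}$ in norm, by (4) and $\alpha n\ge H$. By Freedman's inequality, the second is at most $C(\sigma_\pi+1)\sqrt{\Lambda/K}+CH\Lambda/K$ in absolute value. This proves Theorem 2.

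**Step Three: the actor.** Condition on the past and apply Theorem 2 to $\pi_t$. We claim that on its event,
$$\zeta_{t+1}\le\Big(1-\frac1{2H}\Big)\zeta_t+\frac{C\Lambda^2}{H}\sqrt{\frac{H^{p-1}}K}+2H\eta.\tag{5}$$
For the first two critics, this follows from Lemma 1 and $\|G_\pi\|=H$. For the averaged critic, Lemma 2(1) gives $\sigma_{\pi_t}\le\sigma_{\pi_{t+1}}+\zeta_t+\zeta_{t+1}$, and then
$$\|G_{\pi_t}b_t\|+\|G_{\pi_{t+1}}b_t\|\le\frac{C\Lambda}{\sqrt K}\big(H^{3/2}+H(\zeta_t+\zeta_{t+1})\big).$$
This is a pathwise bound, so the dependence of $\pi_{t+1}$ on the samples causes no difficulty. For large $C_0$ we have $C\Lambda H/\sqrt K\le1/(4H)$, and rearranging Lemma 1 gives (5).

The complementary event adds at most $2H/K$ to $\mathbb E\zeta_{t+1}$. Taking expectations and iterating proves Theorem 3. ∎

### 5.2 The Amplifying Chain

Fix $0<\delta\le1/H$ and a positive multiple $m$ of $3$ with $H\ge128m$. Set
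$$I=\lfloor H/(16m)\rfloor,\qquad z_i=im\delta,\qquad g=6m\delta,\qquad\kappa=\delta/H.$$

The MDP has absorbing states $o,\oplus,\ominus$, each with one action, and with rewards $0,1,-1$. Stage $i\in\{1,\dots,I\}$ consists of a *cell* $v_i$ and *relays* $u_{i,0},\dots,u_{i,m}$. The action **go** has reward zero and moves along
$$u_{i,m}\to\cdots\to u_{i,0}\to v_i\to u_{i-1,m},\qquad u_{0,m}:=o.$$
One extra state has the single action go, leading to $u_{I,m}$. Each relay $u$ has a second action, **exit**, which moves to $o$ with reward $-h(u)$, where
$$h(u_{i,j})=z_i+4(m-j)\delta.$$
We put $h(o)=0$. The other actions of the cells are specified in each application. Every price $h(u)$, and every number in $[z_i-19g,\,z_i+2g]$, has absolute value at most $H\delta\le1$. One step of discounting changes such a number by at most $\delta$.

A state *plays* an action at time $t$ if $\pi_t$ gives that action probability one. The relay $u_{i,j}$ is *blocked* if some $u_{i,j'}$ with $j'\le j$ plays exit. The state $o$ always counts as blocked. Since $\gamma h(u_{i,j-1})\ge h(u_{i,j})$, every trajectory from a blocked state $u$ has return in $[-H\delta,-h(u)]$.

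Cell $i$ *fires* at time $t$ if $Q_t(u_{i,0},\text{go})\le-z_{i-1}-g$. We call $u_{i-1,m}$ its *input*. Let $\mathcal F_t$ be the history up to and including the choice of $\pi_t$. Consider three properties.

- **(P1)** $Q_t(u,\text{exit})\ge-h(u)-\delta$ for every relay $u$. Also, $Q_t(s,\text{go})\le-h(u)+2\delta$ whenever go leads from $s$ to a blocked state $u$.
- **(P2)** The policy $\pi_{t+1}$ is supported on actions that maximize $Q_t$ to within $\kappa$.
- **(P3)** For each cell and each $t$, the following implication holds with probability at least $p_0$ given $\mathcal F_t$: if the input is blocked at times $t,t+1,t+2$, then the cell fires at one of these times.

**Proposition 1.** *Suppose that (P1)–(P3) hold and $H^2(1-p_0)^{m/3}\le1$. Then for every initial policy and every $T\ge H/16$, we have $\|Q^*-Q^{\pi_T}\|\ge H\delta/64$ with probability at least $1/2$. If $p_0=1$, this holds with probability one.*

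*Proof.* Suppose that cell $i$ fires at time $t$. Since $h(u_{i,0})=z_{i-1}+5m\delta$, (P1) shows that exit beats go at $u_{i,0}$ by at least $(m-1)\delta>\kappa$. Hence $u_{i,0}$ plays exit at time $t+1$.

Similarly, if $u_{i,j}$ plays exit at some time, then exit beats go at $u_{i,j+1}$ by at least $\delta>\kappa$. So $u_{i,j+1}$ plays exit at the next time. It follows that $u_{i,m}$ is blocked at time $\tau$ whenever cell $i$ fires during $[\tau-m,\tau-1]$.

Split this interval into $m/3$ triples and apply (P3) to them in order. The probability that $u_{i-1,m}$ is blocked throughout the interval, but $u_{i,m}$ is not blocked at time $\tau$, is at most $(1-p_0)^{m/3}$.

There are at most $H^2/2$ pairs $(i,\tau)$ with $T-(I-i)m\le\tau\le T$, and each has $\tau-m\ge0$. With probability at least $1/2$, none of the corresponding failures occurs. If $p_0=1$, none occurs almost surely. Induction on $i$ then shows that $u_{i,m}$ is blocked throughout $[T-(I-i)m,T]$.

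In particular, $V^{\pi_T}(u_{I,m})\le-z_I\le-H\delta/32$, whereas always playing go has value zero. The loss at the extra state is at least $\gamma H\delta/32$. ∎

When discussing a single cell, we write $v=v_i$ and $z=z_{i-1}$. In Sections 5.3 and 5.4 we take $m=3\lceil800\log H\rceil$, so any $p_0\ge1/400$ suffices. All the MDPs below have at most $H$ states.

### 5.3 Proof of Theorem 1

Take $\delta=H\mu/(18m)$, so that $\mu\le\delta\le1/H$ and $3g/H=\mu$. Properties (P1) and (P2) are immediate. Give each cell two more actions: exit, which moves to $o$ with reward $g-z$, and **stay**, a self-loop with reward $-(z+2g)/H$.

Suppose that the input is blocked. Then exit beats go at $v$. The estimates of exit and stay are tied with probability at most $1/2$, and otherwise $v$ plays one of the two at the next time.

If $v$ plays exit, the true value of stay is lower than that of exit by $3g/H=\mu$. With probability $1/4$ the errors reverse this order, and $v$ then plays stay. Whenever $v$ plays stay,
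$$Q_t(u_{i,0},\text{go})\le-\gamma(z+2g)+\delta\le-z-g,\tag{6}$$
so the cell fires. Thus (P3) holds with $p_0=1/8$, and Proposition 1 gives expected loss at least $H\delta/128$. ∎

### 5.4 Proof of Theorem 4

Take $\delta=256\epsilon/H$, so that $g$ is of order $\epsilon\log(H)/H$. Steps One to Four concern TD critics.

**Step One: reduction to (P3).** Let $\tilde\pi_0=\pi_0$. Let $\tilde\pi_{t+1}$ be $\pi_{t+1}$ conditioned on the actions that maximize $Q_t$ to within $\sqrt\eta=\epsilon/H^4$. By Markov's inequality, the conditioning removes mass at most $\sqrt\eta$.

Let $\tilde Q_t$ be the output of the critic for $\tilde\pi_t$ on the samples of iteration $t$. These samples are independent of $\mathcal F_t$, which determines $\tilde\pi_t$. By Lemma 2(3), both $\|\tilde Q_t-Q_t\|$ and $\|Q^{\tilde\pi_t}-Q^{\pi_t}\|$ are at most $2\epsilon/H^2$. So $\tilde\pi_{t+1}$ is supported on actions that maximize $\tilde Q_t$ to within $5\epsilon/H^2\le\kappa$.

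The rounded process therefore satisfies (P2), and by hypothesis its expected loss is less than $2\epsilon$. We work with it and drop the tildes.

By (1), the mean error of the critic at a pair $x$ is at most $B\max|Q^\pi|$ in absolute value, where the maximum is over pairs reachable from $x$ under $\pi$. If those pairs have deterministic transitions, the output at $x$ equals its mean. Since $B\le1/H$, (P1) holds on the amplifying chain.

Proposition 1 would give expected loss at least $H\delta/128=2\epsilon$. Consequently, if $T\ge H/16$, *no choice of cells can satisfy (P3) with $p_0\ge1/400$.*

**Step Two: the number of iterations.** Suppose that $T<H/16$. Consider a chain $u_{T+1}\to\cdots\to u_0\to o$ with actions go and exit. Let exit cost $1$ at $u_0$ and $h_j=1/2-4j/H$ at $u_j$ for $j\ge1$. The error of the critic is at most $1/H$.

The uniform policy has $V^{\pi_0}(u_0)=-h_0$, where $h_0=1/2$. If $V^{\pi_t}(u_t)=-h_t$, then
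$$Q_t(u_{t+1},\text{go})\le-h_t+\frac2H,\qquad Q_t(u_{t+1},\text{exit})\ge-h_t+\frac3H.$$
Hence $u_{t+1}$ plays exit at time $t+1$. By induction, the final loss is at least $\gamma h_T\ge1/8$, a contradiction.

**Step Three: arbitrary weights.** Add a state $\odot$ with one action, reward zero, and next-state law
$$\nu_\theta(\odot)=1-\theta,\qquad\nu_\theta(\oplus)=\nu_\theta(\ominus)=\theta/2.$$
A *betting cell* has the actions go and **bet**. The latter has reward $-y$, where $y=z+2g$, and next-state law $\nu_\theta$.

The critic is linear in the rewards. Hence $Q_t(v,\text{bet})$ is the sum of a deterministic number within $\delta$ of $-y$ and a symmetric variable $Z$, contributed by $\oplus$ and $\ominus$. The law of $Z$ does not depend on $\pi_t$ or $y$. If the input is blocked and $Z\ge3g$, then
$$Q_t(v,\text{bet})\ge-z+g-\delta>Q_t(v,\text{go})+\kappa,\tag{7}$$
so $v$ plays bet at time $t+1$. In that case $Q_{t+1}(u_{i,0},\text{go})$ is symmetric about a number that is at most $-\gamma y+\delta\le-z-g$. We conclude that
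$$\text{betting cells satisfy (P3) with }p_0=\tfrac12\mathbb P(Z\ge3g).\tag{8}$$

Take $\theta=1/H$. Among the $2K$ samples drawn at $(v,\text{bet})$ and $\odot$, call those that land in $\{\oplus,\ominus\}$ *jumps*. Given the positions of the jumps, $Z=\sum_jd_jR_j$ is a Rademacher sum with one coefficient $d_j\ge0$ per jump.

The sum $Y=\sum_jd_j\in[0,H]$ is the output at $(v,\text{bet})$ in the MDP where $y=0$ and every jump lands in $\oplus$. The true value in that MDP is $\gamma/(1-\gamma^2)\ge H/3$. Admissibility gives $\mathbb EY\ge H/3-1\ge H/4$, and so $\mathbb P(Y\ge H/8)\ge1/8$.

By Markov's inequality, there are more than $32K/H$ jumps with probability at most $1/16$. By Cauchy–Schwarz, with probability at least $1/16$ we have
$$\sum_jd_j^2\ge\frac{H^3}{2048K}.$$
If the right-hand side were at least $36g^2$, Lemma 2(4) and (8) would give $p_0\ge3/1024>1/400$. Hence $K\ge cH^3/g^2$, which proves part 1.

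**Step Four: the last iterate.** Let $M\le K$ be the smallest integer with
$$\prod_{k=K-M}^{K-1}(1-\alpha_k)\le\frac12.$$
It exists because $\prod_k(1-\alpha_k)\le B\le1/2$. Put $k_0=K-M$. Minimality gives $\sum_{k\ge k_0}\alpha_k\le1+\log2\le2$. We will show that
$$\frac{H}{16\sqrt M}<\frac{82g}{H}.\tag{9}$$

Suppose that (9) fails. Take $\theta=1$, so that $\odot$ can be deleted and $Z$ is a Rademacher sum. If $\operatorname{sd}(Z)\ge6g$, then (8) gives $p_0\ge3/64$, a contradiction. So assume that $\operatorname{sd}(Z)<6g$.

A *trapping cell* has three actions: go, bet with $y=z-19g$, and stay with reward $-(z+2g)/H$. By Lemma 2(4), $Z\ge-18g$ with probability at least $31/32$. On this event, (7) holds if the input is blocked. Define
$$D=Q_t(v,\text{stay})-Q_t(v,\text{bet}).$$
We establish two facts about $D$, conditionally on $\mathcal F_t$.

*(a) For every policy, $D-\mathbb ED$ is a Rademacher sum with standard deviation at least $H/(16\sqrt M)$.*

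The numbers $\psi_k=q_k(\oplus)=-q_k(\ominus)$ are deterministic. They satisfy $\psi_K=H(1-B)\ge H-1$ and $0\le\psi_{k+1}-\psi_k\le\alpha_k$. Hence $\psi_k\ge H-3\ge H/2$ for $k\ge k_0$. The noise $\xi_k$ vanishes except at the betting pairs, where it equals $\gamma\psi_k$ times an independent sign. By (1), $D-\mathbb ED$ is a Rademacher sum.

To compute its coefficients, consider independent trials with success probabilities $\alpha_0,\dots,\alpha_{K-1}$. Let $N_k$ count the successes with index at least $k$, so that $\Pi_{k,K}=\mathbb E(\gamma P^\pi)^{N_k}$. Let $f_j$ be the entry of $(\gamma P^\pi)^j$ from $(v,\text{stay})$ to $(v,\text{bet})$. A trajectory visits $(v,\text{bet})$ at most once, so $\sum_jf_j\le1$.

The sign drawn at $(v,\text{bet})$ in step $k$ enters $D$ with coefficient $-\gamma\psi_ka_k$, where
$$a_k=\alpha_k\Big[\mathbb P(N_{k+1}=0)-\sum_{j\ge1}f_j\,\mathbb P(N_{k+1}=j)\Big].$$
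Splitting according to the position of the $(j+1)$-th success from the end gives $\sum_{k\ge k_0}\alpha_k\mathbb P(N_{k+1}=j)=\mathbb P(N_{k_0}\ge j+1)$. Therefore
$$\sum_{k\ge k_0}a_k\ge\mathbb P(N_{k_0}=1)\ge\mathbb P(N_{k_0}\ge1)\,\mathbb P(N_{k_0+1}=0)\ge\frac14.$$
The middle inequality follows by conditioning on the first success, and the last by the definition of $M$. Cauchy–Schwarz gives $\sum_{k\ge k_0}a_k^2\ge1/(16M)$. Since $\gamma\psi_k\ge H/4$ for $k\ge k_0$, this proves (a).

*(b) If $v$ plays bet, then $\mathbb ED\ge-40g/H$.*

In this case $Q^\pi(v,\text{bet})=-y$ and $Q^\pi(v,\text{stay})=-y-21g/H$. The identity $\mathbb Eq_K=Q^\pi-\mathbb E(\gamma P^\pi)^{N_0}Q^\pi$ gives
$$\mathbb ED=-\frac{21g}{H}\,\mathbb P(N_0\ge1)+\gamma y\,\mathbb P(N_0=1).$$
Now (b) follows from $y\ge-19g$ and $\gamma\,\mathbb P(N_0=1)\le\mathbb E\gamma^{N_0}=B\le1/H$.

We can now verify (P3). Since (9) fails, (a) gives $\operatorname{sd}(D)\ge82g/H$. By symmetry and Lemma 2(4), at time $t$ we have both $|D|>\kappa$ and $Z\ge-18g$ with probability at least $3/32-1/32=1/16$. If the input is blocked, $v$ then plays either stay or bet at time $t+1$.

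If it plays bet, (b) shows that at time $t+1$ we have both $D\ge g/H>\kappa$ and $Z\ge-18g$ with probability at least $1/16$. If the input is still blocked, $v$ then plays stay at time $t+2$.

A cell that plays stay fires, by (6). So (P3) holds with $p_0=1/256$, a contradiction. This proves (9), that is,
$$M\ge\frac{cH^6}{(\epsilon\log H)^2}.$$

Part 2 follows from $K\ge M$. For regular stepsizes we have $M\alpha_{K-1}\le2$. Admissibility gives $1-\sum_k\alpha_k/H\le B\le1/2$, and hence
$$\frac H2\le\sum_k\alpha_k\le K\alpha_{K-1}(1+\log K).$$
Thus $K(1+\log K)\ge HM/4$, which proves part 3.

**Step Five: rollouts.** The actor is greedy, so (P2) needs no rounding. Admissibility implies $L\ge H-1$, so (P1) holds trajectory by trajectory. In Step Two, the first comparison succeeds with probability at least $1/2$ by symmetry, and the later ones are exact. This gives expected loss at least $1/16$, so again $T\ge H/16$.

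With $\theta=1$, the estimate of bet is $-y+Z$, where $Z$ is a Rademacher sum with
$$\operatorname{sd}(Z)=(\gamma-\gamma^L)H\sqrt{L/K}\ge c\sqrt{H^3/K}.$$
Statement (8) holds as before, so $\operatorname{sd}(Z)<6g$. A trapping cell has the following three properties.

- Under any policy, $Z$ is independent of the estimate of stay. Hence $|D|\ge\operatorname{sd}(Z)/2$ with probability at least $3/32$.
- If $v$ plays bet, then $D+21g/H$ is a Rademacher sum with standard deviation at least $\operatorname{sd}(Z)$.
- If $v$ plays stay, then (6) holds, because truncation changes the return by at most $\gamma^LH\delta\le\delta$.

If $\operatorname{sd}(Z)\ge82g/H$, the verification of (P3) in Step Four applies unchanged and gives a contradiction. Therefore $K\ge cH^5/g^2$, which proves part 4. ∎

### 5.5 Proof of Theorem 5

**Part 1.** Consider the MDP in which the chosen action is replaced by a draw from $\pi_b$ with probability $1-\lambda(s)$. In it, $\pi$ has value $V^{\Gamma\pi}$ and action values
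$$\lambda(s)Q^{\Gamma\pi}(s,a)+(1-\lambda(s))(\pi_bQ^{\Gamma\pi})(s).$$
The algorithm is therefore exact policy iteration in this MDP, and $Q^{\Gamma\pi_T}\ge Q^{\Gamma\pi^*}-2H\gamma^T$. Apply Lemma 2(3) to the pairs $(\pi_T,\Gamma\pi_T)$ and $(\pi^*,\Gamma\pi^*)$.

**Part 2.** The residual is $b_t=\gamma P(\Gamma\pi_t-\pi_t)Q_t$, so $\|b_t\|\le H\mathcal E$. Iterating Lemma 1 gives the bound.

**Part 3.** Use the amplifying chain with $m=3$ and $\delta=\chi H^2/432$, so that $3g=\chi H^2/8$. Each cell has three actions: go, stay with reward $(g-z)/H$, and **fall**, which moves to $\ominus$ with reward $-1$. The behavior policy gives them probabilities $1/3$, $(1-\chi)/3$ and $(1+\chi)/3$, and is uniform at all other states.

Only the ratio for stay can exceed $3$. Thus $\mathcal E=2\chi$, and $\Gamma$ is the identity away from the cells. Properties (P1) and (P2) follow. We verify (P3) with $p_0=1$.

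Fall has value $-H$, so after an iteration with blocked input, $v$ plays go or stay. If it plays go and the input is blocked, then $\Gamma$ leaves this choice unchanged, and
$$Q_t(v,\text{stay})-Q_t(v,\text{go})=\frac{g-z-Q_t(v,\text{go})}{H}>0.$$
So $v$ plays stay next.

When $v$ plays stay, $\Gamma$ moves mass $\chi$ to the other two actions, with at least half of it going to fall. Every action value is at most $g\le1$. The moved mass therefore has average value $\bar Q\le(1-H)/2$. Solving the Bellman equation at $v$ gives
$$V^{\Gamma\pi_t}(v)=(1-w)(g-z)+w\bar Q,\qquad w=\frac{\chi}{\chi+(1-\chi)/H}\ge\frac{\chi H}2.$$
Since $\bar Q-(g-z)\le-H/4$, this value is at most $g-z-\chi H^2/8=-z-2g$. Hence the cell fires. Proposition 1 gives loss at least $H\delta/64=cH^3\chi$.

Finally, take $1-\lambda=3\chi/(2+\chi)$ at the cells and $\lambda=1$ elsewhere. The $\lambda$-averaged factors at the cells are at most $3\lambda/(1-\chi)+1-\lambda=3$, those elsewhere are at most $2$, and $\mathcal E\le3\chi$. ∎

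## 6. Conclusion

In the policy iteration regime, the accuracy of a critic does not determine the performance of the actor. Three TD critics with the same optimal accuracy have the exact horizon exponents $8$, $7$ and $6$, and their Bellman residuals account for the difference. Likewise, the less biased of the two $Q$-trace algorithms can give the worse policy by a factor of order $H$.

Our sample complexity results concern synchronous tabular critics that restart in each iteration, and the lower bounds require a polynomially small actor slack. The exact exponents for a single Markovian trajectory, and for actors between the small-stepsize and greedy regimes, are not settled here.

## References

- Agarwal, A., Kakade, S., and Yang, L. F. (2020). Model-based reinforcement learning with a generative model is minimax optimal. *COLT*.
- Arda, E. and Eryilmaz, A. (2026). Sharp convergence and sample complexity of policy mirror descent for average-reward MDPs. arXiv:2610.04117.
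- Azar, M. G., Gómez, V., and Kappen, H. J. (2012). Dynamic policy programming. *JMLR*.
- Azar, M. G., Munos, R., and Kappen, H. J. (2013). Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*.
- Baillon, J.-B. and Bruck, R. E. (1996). The rate of asymptotic regularity is $O(1/\sqrt n)$. In *Theory and Applications of Nonlinear Operators of Accretive and Monotone Type*.
- Barua, A. and Khodadadian, S. (2026). Nearly minimax-optimal sample complexity of natural policy gradient with a matching information-theoretic lower bound. arXiv:2611.28628.
- Bertsekas, D. P. and Tsitsiklis, J. N. (1996). *Neuro-Dynamic Programming*. Athena Scientific.
- Chen, Z. and Maguluri, S. T. (2022). An approximate policy iteration viewpoint of actor-critic algorithms. arXiv:2208.03247.
- Freedman, D. A. (1975). On tail probabilities for martingales. *Annals of Probability*.
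- Ge, R., Kakade, S. M., Kidambi, R., and Netrapalli, P. (2019). The step decay schedule: A near optimal, geometrically decaying learning rate procedure for least squares. *NeurIPS*.
- Hamza, I. and Chen, Z. (2026). Achieving $\epsilon^{-2}$ sample complexity for single-loop actor-critic under minimal assumptions. arXiv:2605.13639.
- Johnson, E., Pike-Burke, C., and Rebeschini, P. (2023). Optimal convergence rate for exact policy mirror descent in discounted Markov decision processes. arXiv:2302.11381.
- Lan, G. (2023). Policy mirror descent for reinforcement learning: Linear convergence, new sampling complexity, and generalized problem classes. *Mathematical Programming*.
- Lesner, B. and Scherrer, B. (2015). Non-stationary approximate modified policy iteration. *ICML*.
- Li, G., Cai, C., Chen, Y., Wei, Y., and Chi, Y. (2024). Is Q-learning minimax optimal? A tight sample complexity analysis. *Operations Research*.
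- Liu, J., Li, W., and Wei, K. (2025). On the convergence of policy mirror descent with temporal difference evaluation. arXiv:2509.18822.
- Munos, R. (2003). Error bounds for approximate policy iteration. *ICML*.
- Pananjady, A. and Wainwright, M. J. (2021). Instance-dependent $\ell_\infty$-bounds for policy evaluation in tabular reinforcement learning. *IEEE Transactions on Information Theory*.
- Polyak, B. T. and Juditsky, A. B. (1992). Acceleration of stochastic approximation by averaging. *SIAM Journal on Control and Optimization*.
- Protopapas, K. and Barakat, A. (2024). Policy mirror descent with lookahead. *NeurIPS*.
- Vieillard, N., Kozuno, T., Scherrer, B., Pietquin, O., Munos, R., and Geist, M. (2020). Leverage the average: An analysis of KL regularization in reinforcement learning. *NeurIPS*.
- Xiao, L. (2022). On the convergence rates of policy gradient methods. *JMLR*.

## Appendix A. Proof of the Technical Lemmas

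### A.1 Proof of Lemma 1

Write $\pi=\pi_t$ and $\pi'=\pi_{t+1}$. Since $\pi'Q_t\ge\pi Q_t-\eta$,
$$Q^{\pi'}-Q_t=G_{\pi'}(\mathcal H_{\pi'}Q_t-Q_t)\ge-G_{\pi'}b_t-\gamma H\eta.$$
Since $Q_t=Q^\pi+G_\pi b_t$ and $Q^\pi\ge Q^*-\gamma\zeta_t$,
$$\pi'Q_t\ge\pi^*Q_t-\eta\ge V^*-\gamma\zeta_t-\|G_\pi b_t\|-\eta.$$
Apply $\pi'$ to the first inequality, add the second, and use $1+\gamma H=H$. ∎

### A.2 Proof of Lemma 2

(1) This is the total variance argument of Azar et al. (2013). With $Q=Q^\pi$ and $V=V^\pi$, Jensen's inequality gives
$$\sigma_\pi^2=\gamma^2P(V^2)-(Q-r)^2\le\gamma P^\pi(Q^2)-Q^2+2H=-A_\pi(Q^2)+2H.$$
Applying $G_\pi$ proves the first bound. The second follows by Cauchy–Schwarz. The third is the triangle inequality for standard deviations.

(2) This is the linear case of the asymptotic regularity bound of Baillon and Bruck (1996). Let $w_j$ be the Binomial$(k,a)$ probabilities, with $w_j=0$ outside $\{0,\dots,k\}$. Then
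$$A_\pi(I-aA_\pi)^k=\sum_{j=0}^{k+1}(w_j-w_{j-1})(\gamma P^\pi)^j.$$
By unimodality, the norm is at most $2\max_jw_j\le C/\sqrt{ka(1-a)}$.

(3) The first bound follows from $Q^\pi-Q^{\pi'}=\gamma G_\pi P(\pi-\pi')Q^{\pi'}$. For the critic, the distance $\Delta_k$ between the two iterates satisfies $\Delta_0=0$ and
$$\Delta_{k+1}\le(1-\alpha_k/H)\Delta_k+\alpha_kHd.$$
Hence $\Delta_k\le H^2d$ for all $k$.

(4) Since $\mathbb EZ^4\le3(\mathbb EZ^2)^2$, the Paley–Zygmund inequality gives $\mathbb P(Z^2\ge\mathbb EZ^2/4)\ge3/16$. The first claim follows by symmetry. The second is Hoeffding's inequality, since $e^{-9/2}<1/32$. ∎
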